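# A Decidability Dichotomy for Entailment from One Composition Premise in a Relational Logic with the Universal Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which single premises $a_1;\dots;a_n\subseteq r$ between relational variables can be assumed in the $(\{\mathbf 1,\cup,\cap\};\_)$-fragment of the relational logic $\mathsf{RL}(\mathbf 1)$ without losing decidability. For a fixed premise, entailment is ExpTime-complete if the word $a_1\cdots a_n$ has one of the forms $u$, $ru$, $ur$, $r(ur)^k$, where $r$ does not occur in $u$. Otherwise it is r.e.-complete. The decidable cases are thus exactly those in which the premise, read as a grammar rule, generates a regular language. The undecidability half also holds for the description logic $\mathcal{ALC}$ with TBoxes and one nominal.

Regularity remains the exact criterion for finite unambiguous sets of premises. It is no longer necessary for arbitrary pairs: the premise $a;r;r\subseteq r$ is undecidable alone, but together with the transitivity of $r$ it is decidable and still non-regular.

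## 1 Introduction

In the logic of binary relations $\mathsf{RL}(\mathbf 1)$, an assumption about relations can be moved into the formula to be proved, by composing its complement on both sides with the universal relation $\mathbf 1$. This device is called *relational entailment*. It spares a proof system from having separate rules for each assumption.

Cantone, Nicolosi Asmundo and Orłowska [6] began to use entailment in decision procedures. Their decidable $(\{\mathbf 1,\cup,\cap\};\_)$-fragment accommodates disjointness assumptions. They propose to admit also some assumptions involving composition, such as $s;s\subseteq s$ and $r;r;r\subseteq r$. We ask how far this proposal can go: *for exactly which premises $a_1;\dots;a_n\subseteq r$ does the fragment remain decidable?*

Such premises are the frame conditions of context-free grammar logics [10] and the role inclusion axioms of description logics. Arbitrary finite sets of them lead to undecidability [1, 13]. Regularity of the associated languages is the standard sufficient condition for decidability [8, 12, 13, 15]. In modal logic it is not necessary, even for one premise. Indeed, although propositional dynamic logic is undecidable with the program $\{a^iba^i\}$ [11], it is decidable with visibly pushdown programs [16], and these cover $a;r;b\subseteq r$.

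The closest earlier result is due to Bednarczyk [2], who shows that dynamic logic with nominals and the program $\{a^ib^i\}$ is undecidable. His proof concerns that particular language, and uses several nominals and regular path expressions. We know of no earlier classification of all single premises for the fragment, or for $\mathcal{ALC}$ with nominals.

The fragment differs from the modal logics it was designed to express in one respect, which turns out to be decisive. A variable $r$ may occur both as the left factor of a composition and as a term by itself. In the second role it asserts an $r$-edge to the point denoted by the right variable of the formula. The fragment therefore contains one implicit nominal.

We show that this nominal makes regularity necessary. A fixed single premise gives an ExpTime-complete entailment problem if its language is regular, and an r.e.-complete one otherwise. The regular premises are the converse-free forms allowed in $\mathcal{SROIQ}$ [12], together with the family $r(ur)^k\subseteq r$. The criterion extends to finite unambiguous sets of premises. Our reduction also sharpens the theorem of [2]: in the presence of a TBox, one nominal suffices and no regular expressions are needed. Finally, we give a decidability criterion based on well-quasi-orders, which applies to a non-regular set of two premises.

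The idea of comparing path lengths on the two sides of a nominal comes from [2]. We use it to express addition, and then apply a theorem of Jeż and Okhotin on unary conjunctive grammars [14]. That theorem has been applied to a temporal description logic in [5].

Section 2 fixes the logic, and Sect. 3 collects the tools. Section 4 treats regular sets of premises. Section 5 treats non-regular ones and derives the classification. Section 6 lists some remaining questions.

## 2 The Relational Logic $\mathsf{RL}(\mathbf 1)$ and its Entailment Problem

A *model* $(U,m)$ consists of a nonempty set $U$, possibly infinite, and a relation $m(a)\subseteq U\times U$ for each relational variable $a$. We put $m(\mathbf 1)=U\times U$. The operators $-$, $\cup$, $\cap$ and $;$ denote complement, union, intersection and composition. The converse operator will not be used. A formula $xPy$ is *true* in the model if $m(P)=U\times U$.

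A term is *positive* if it is built from variables by $\cup$ and $\cap$. The letter $B$ always denotes a positive term. The terms of the *fragment* are given by

$$S::=a\mid \mathbf 1\mid -S\mid S\cup S\mid S\cap S\mid B;S\mid \mathbf 1;S .$$

In [6] the occurrences of $\mathbf 1$ inside right factors are further restricted. Our upper bounds do not need that restriction, and the terms used in our lower bounds obey it.

For a word $w=a_1\cdots a_n$ of variables, let $m(w)=m(a_1);\dots;m(a_n)$. The empty word $\varepsilon$ denotes the identity. A *premise* is an expression $w\subseteq r$, where $w\ne\varepsilon$ and $r$ is a variable. It holds in a model if $m(w)\subseteq m(r)$.

Throughout, $G$ is a finite set of premises and $\Sigma$ is the set of its variables. We write $G\models P$ if $xPy$ is true in all models of $G$. For fixed $G$, the problem $\mathrm{Ent}(G)$ asks whether $G\models P$ for a given term $P$ of the fragment. It is a first-order consequence problem, and hence recursively enumerable (r.e.).

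We shall usually fix an element $o\in U$ as the value of $y$, and say that $S$ *holds at* $d$ if $(d,o)\in m(S)$. In particular, a variable $a$ holds at $d$ exactly when $(d,o)\in m(a)$. A *countermodel* for $P$ is a model of $G$, with a choice of $o$, in which $P$ fails at some element.

## 3 Useful Notions and Properties

**Derived words.** Read each premise $w\subseteq r$ as a rewriting rule $r\to w$. Let $L_a$ be the set of all words derivable from $a$ in zero or more steps. Thus $L_a=\{a\}$ for $a\notin\Sigma$. We call $G$ *regular* if every $L_a$ is regular.

A *graph* is a set $W$ with a set $\ell(n,n')$ of variables for each pair of nodes. The pair is an *edge* if this label is nonempty. A path $n_0,\dots,n_j$ *spells* $a_1\cdots a_j$ if $a_i\in\ell(n_{i-1},n_i)$ for all $i$. Let $\bar\ell(n,n')$ be the set of variables $a$ such that some path from $n$ to $n'$ spells a word of $L_a$. Clearly $\ell(n,n')\subseteq\bar\ell(n,n')$. The *closure* of the graph is the model on $W$ with $m(a)=\{(n,n'):a\in\bar\ell(n,n')\}$.

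**Lemma 1.** *In every model of $G$, $m(w)\subseteq m(a)$ for all $w\in L_a$. The closure of every nonempty graph is a model of $G$.*

*Proof.* The first claim follows by induction on derivations. The second holds because $L_{a_1}\cdots L_{a_n}\subseteq L_r$ whenever $a_1\cdots a_n\subseteq r$ belongs to $G$. ∎

**Types and diagrams.** Fix a term $P$. Let $V$ consist of $\Sigma$ and the variables of $P$, and let $\mathrm{sub}(P)$ consist of $V$ and the subterms of $P$. Members of $\mathrm{sub}(P)$ of the form $B;S$ are called *local*, and those of the form $\mathbf 1;S$ are called *global*.

A *type* is a set $t\subseteq\mathrm{sub}(P)$ whose characteristic function respects $\mathbf 1,-,\cup,\cap$, read as truth and the Boolean connectives. For $\ell\subseteq V$ we write $\ell\models B$ if $B$ evaluates to true when exactly the variables in $\ell$ are true. This relation is monotone in $\ell$, and $\emptyset\not\models B$.

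In a model with a chosen element $o$, let $t(d)$ be the type consisting of the terms that hold at $d$. Put $\lambda(d,e)=\{a\in V:(d,e)\in m(a)\}$.

**Definition 1.** A *diagram* for $P$ is a graph with labels contained in $V$, a distinguished node $o$, and a type $t(n)$ for each node, such that:

- (D1) $\ell(n,o)=t(n)\cap V$;
- (D2) a local term $B;S$ is in $t(n)$ iff $\ell(n,n')\models B$ and $S\in t(n')$ for some $n'$;
- (D3) a global term $\mathbf 1;S$ is in $t(n)$ iff $S\in t(n')$ for some $n'$;
- (D4) $P\notin t(n)$ for some $n$.

The diagram is *stable* if, for all nodes $n,n'$ and all local terms $B;S$:

- (S1) $\bar\ell(n,o)=\ell(n,o)$;
- (S2) if $\bar\ell(n,n')\models B$ and $S\in t(n')$, then $B;S\in t(n)$.

By (D2), condition (S2) is automatic for pairs with $\bar\ell(n,n')=\ell(n,n')$.

**Lemma 2.** *The closure of a stable diagram for $P$ is a countermodel for $P$.*

*Proof.* We show by induction that $Q\in\mathrm{sub}(P)$ holds at $n$ iff $Q\in t(n)$. For variables, use (D1) and (S1). The Boolean cases follow from the definition of a type, and the case of global terms from (D3). A local term belonging to $t(n)$ holds at $n$ by (D2) and monotonicity, and the converse is (S2). Now apply (D4) and Lemma 1. ∎

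**Very strict pairs.** A pair $(u,v)$ of nonempty words is *very strict for $r$* if, for all $i,j\ge0$,

$$u^i\,r\,v^j\in L_r\iff i=j.$$

The name is borrowed from the theory of iterative pairs [3]. If such a pair exists, then $L_r$ is not regular, because the words $u^i$ have pairwise distinct left quotients.

**Definition 2.** A premise $w\subseteq r$ is *tame* if $w$ has one of the forms $u$, $ru$, $ur$, $r(ur)^k$, where $k\ge1$ and $u$ is a possibly empty word not containing $r$.

**Lemma 3.** *Let $G=\{w\subseteq r\}$. If the premise is tame, then $G$ is regular. Otherwise there is a very strict pair for $r$.*

*Proof.* For $a\ne r$ we have $L_a=\{a\}$. In the four tame cases, $L_r$ is respectively $\{r,u\}$, $ru^*$, $u^*r$ and $r((ur)^k)^*$.

Suppose that the premise is not tame. Write $w=u_0ru_1\cdots ru_k$, where no $u_i$ contains $r$. In each case below we choose a factorization $w=urv$ with $u,v\ne\varepsilon$, so that $u^irv^i\in L_r$ for all $i$. If $u^irv^j$ is derived in $l$ steps, then

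$$i|u|+j|v|=l(|u|+|v|).$$

To conclude that $i=j$, it therefore suffices to prove $l=i$ or $l=j$.

- *$k=1$ and $u_0,u_1\ne\varepsilon$.* Take $u=u_0$ and $v=u_1$. The only word derived in $l$ steps is $u^lrv^l$. The position of its unique $r$ gives $l=i$.
- *$k\ge2$ and $u_0\ne\varepsilon$.* Take $u=u_0$. Each step adds $k-1$ occurrences of $r$. Since $u$ has none and $v$ has $k-1$, we get $l=j$.
- *$k\ge2$ and $u_k\ne\varepsilon$.* Take $v=u_k$. Symmetrically, $l=i$.
- *$k\ge3$, $u_0=u_k=\varepsilon$, and $u_1,\dots,u_{k-1}$ are not all equal.* Take $u=ru_1$ and $v=u_2r\cdots u_{k-1}r$. Call a possibly empty factor between consecutive occurrences of $r$ a *gap*. Let $p\ge1$ be the number of gaps of $w$ that differ from $u_1$. Each step keeps the existing gaps and adds those of $w$. The word $u^irv^j$ has $jp$ gaps that differ from $u_1$, so $l=j$.

These cases cover all premises that are not tame. ∎

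We call $G$ *unambiguous* if, for every $a$, each word of $L_a$ has just one derivation tree with root $a$. The leaves of a derivation tree may carry any variables.

**Lemma 4.** *If $G$ is unambiguous and not regular, then some variable has a very strict pair.*

*Proof.* The languages $L_a$, $a\in\Sigma$, are generated by the context-free grammar with a nonterminal $\hat a$ for each $a\in\Sigma$, the rules $\hat a\to a$, and a rule $\hat r\to\hat w$ for each premise. A context-free grammar that is not self-embedding generates a regular language [7]. Hence $urv\in L_r$ for some $r$ and some nonempty $u,v$. Then $u^irv^i\in L_r$ for all $i$.

Suppose that $u^irv^j\in L_r$. Let $C$ and $D$ be the derivation trees of $urv$ and $u^irv^j$, with the displayed occurrence of $r$ marked. Let $p\ge1$ and $q\ge0$ be the depths of the marked leaves. Multiply marked trees by substituting the second for the marked leaf of the first.

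Both $C^qD^p$ and $D^pC^q$ derive $u^{q+ip}rv^{q+jp}$, with the mark in the same position. By unambiguity they are equal. Cutting the path to the mark at depth $pq$ gives $C^q=D^p$. Thus $q=ip$ and $q=jp$, so $i=j$. ∎

## 4 The Fragment with Regular Premises and its Decision Procedure

Let $G$ be regular. We combine the elimination of types [17] with the usual propagation of finite-state information along edges [8, 13]. Some extra bookkeeping is needed, because the conjuncts of a left factor may be witnessed by different paths, and these paths may pass through $o$.

Fix a morphism $h$ from $\Sigma^*$ to a finite monoid $M$ such that $L_a=h^{-1}(h(L_a))$ for every $a\in\Sigma$. Subsets of $M$ are multiplied elementwise. For $\ell\subseteq V$ and $X\subseteq M$, put

$$h(\ell)=\{h(a):a\in\ell\cap\Sigma\},\qquad \Lambda(X)=\{a\in\Sigma:X\cap h(L_a)\ne\emptyset\}.$$

A *record* is a tuple $\rho=(t,\alpha,\beta,H)$. Here $t$ is a type, $\alpha,\beta\subseteq M$, and $H$ is a set of triples $(Q,A,X)$ with $Q$ local and $A,X\subseteq M$. We require:

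- (R1) $\Lambda(\alpha)\subseteq t$;
- (R2) $(Q,\alpha,\{1_M\})\in H$ for each local $Q\notin t$;
- (R3) if $(B;S,A,X)\in H$ and $\Lambda(X\cup A\beta)\models B$, then $S\notin t$.

Informally, $\alpha$ and $\beta$ describe the paths to and from $o$. A triple $(Q,A,X)$ recalls a point where $Q$ fails. The set $A$ describes the paths from that point to $o$, and $X$ describes paths from it to the current point.

For $\ell\subseteq V$ and a record $\rho'=(t',\alpha',\beta',H')$, we write $\rho\xrightarrow{\ell}\rho'$ if:

- (A1) $h(\ell)\alpha'\subseteq\alpha$ and $\beta h(\ell)\subseteq\beta'$;
- (A2) $\Lambda(h(\ell)\cup\alpha\beta')\subseteq\ell$;
- (A3) $t$ contains every local $B;S$ with $\ell\models B$ and $S\in t'$;
- (A4) $(Q,A,X)\in H$ implies $(Q,A,Xh(\ell))\in H'$.

### 4.1 The Decision Procedure

For each record $\rho_o=(t_o,\alpha_o,\beta_o,H_o)$ with $1_M\in\alpha_o\cap\beta_o$, perform the following run.

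1. Let $\mathcal R$ be the set of records $\rho=(t,\alpha,\beta,H)$ such that:
   - (a) $\rho\xrightarrow{t\cap V}\rho_o$;
   - (b) $H$ and $H_o$ have the same triples with last component $\emptyset$, and these include $(Q,\alpha,\emptyset)$ for each local $Q\notin t$;
   - (c) $t$ and $t_o$ have the same global terms, and these include each global $\mathbf 1;S$ with $S\in t$.
2. A *witness* for a local term $B;S$ in the type of $\rho$ is an arrow $\rho\xrightarrow{\ell}\rho'$ with $\rho'\in\mathcal R$, $\ell\models B$ and $S\in t'$. While the type of some record in $\mathcal R$ contains a local term without a witness, delete that record.
3. The run *succeeds* if $\rho_o$ remains, some remaining type omits $P$, and for each global $\mathbf 1;S\in t_o$ some remaining type contains $S$.

The procedure reports $G\models P$ exactly when no run succeeds.

### 4.2 Termination of the Procedure

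**Lemma 5.** *For fixed regular $G$, the procedure halts in time $2^{O(|P|)}$.*

*Proof.* Since $M$ is fixed, there are $O(|P|)$ triples. Hence there are $2^{O(|P|)}$ records and labels. Each run deletes a record at most once, and each test takes time polynomial in $|P|$ and in the numbers of records and labels. ∎

### 4.3 Correctness of the Procedure

**Lemma 6.** *If $G\not\models P$, then some run succeeds.*

*Proof.* Take a countermodel and put $\mu(d,e)=\{h(w):w\in\Sigma^*,\ (d,e)\in m(w)\}$. Then $1_M\in\mu(d,d)$ and

$$\mu(d,e)\mu(e,f)\subseteq\mu(d,f),\qquad h(\lambda(d,e))\subseteq\mu(d,e),\qquad \Lambda(\mu(d,e))\subseteq\lambda(d,e). \tag{1}$$

The last inclusion follows from Lemma 1. Let $\rho(e)=(t(e),\mu(e,o),\mu(o,e),H(e))$, where

$$H(e)=\{(Q,\mu(d,o),X): d\in U,\ Q\text{ local},\ Q\notin t(d),\ X\subseteq\mu(d,e)\}.$$

Condition (R1) follows from (1), and (R2) is obtained by taking $d=e$. For (R3), let the triple come from $d$. By (1), the hypothesis of (R3) gives $\lambda(d,e)\models B$. Since $B;S$ fails at $d$, the term $S$ fails at $e$. So $\rho(e)$ is a record.

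Moreover, $\rho(d)\xrightarrow{\lambda(d,e)}\rho(e)$ for all $d,e$. Indeed, (A1), (A2) and (A4) follow from (1), and (A3) from the meaning of composition.

Consider the run for $\rho(o)$. Every $\rho(d)$ satisfies (a), since $\lambda(d,o)=t(d)\cap V$. It satisfies (b) and (c) by the definitions of $H(d)$ and $t(d)$. These records supply all the witnesses that they need, so none of them is deleted. They also meet the requirements of step 3. ∎

**Lemma 7.** *If some run succeeds, then $G\not\models P$.*

*Proof.* We build a forest whose nodes carry records from the final set $\mathcal R$. There is one root for each record, and $o$ is the root for $\rho_o$. For each node $n$ and each local term in its type, choose a witness and give $n$ a new child, with the record and edge label of that witness. In addition, put $\ell(n,o)=t(n)\cap V$ for every $n$. All other labels are empty. We write $\alpha(n)$, $\beta(n)$ and $H(n)$ for the components of the record of $n$.

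Every edge is an arrow between the corresponding records. Condition (D2) follows from (A3) and the construction, and (D3) and (D4) follow from (c) and step 3. So we have a diagram. By Lemma 2 it suffices to prove that it is stable.

Let $w\in\Sigma^*$. By (A1) and induction on $|w|$, if a path from $n$ to $o$ spells $w$, then $h(w)\in\alpha(n)$. Likewise, if a path from $o$ to $n$ spells $w$, then $h(w)\in\beta(n)$. The first fact and (R1) give (S1). They therefore also give (S2) for $n'=o$.

Let $n'\ne o$. Let $X$ be the product of the sets $h(\ell)$ along the forest path from $n$ down to $n'$. We take $X=\{1_M\}$ if $n=n'$, and $X=\emptyset$ if there is no such path. Every path from $n$ to $n'$ either is this forest path or passes through $o$. Hence

$$\bar\ell(n,n')\cap\Sigma\subseteq\Lambda(X\cup\alpha(n)\beta(n')). \tag{2}$$

If $n'$ is a child of $n$, then (2) and (A2) give $\bar\ell(n,n')=\ell(n,n')$, and (S2) follows.

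Otherwise $\ell(n,n')=\emptyset$, so $\bar\ell(n,n')\subseteq\Sigma$. Suppose that $\bar\ell(n,n')\models B$ and that the local term $B;S$ is not in $t(n)$. Then $(B;S,\alpha(n),X)\in H(n')$. This follows from (R2) and (A4) if the forest path exists, and from (b) if it does not. By (2) and (R3), $S\notin t(n')$, as (S2) requires. ∎

**Theorem 1.** *For every fixed regular $G$, the problem $\mathrm{Ent}(G)$ is ExpTime-complete.*

*Proof.* Lemmas 5–7 give the upper bound. For the lower bound, global consequence in the modal logic $\mathsf K$ is ExpTime-hard (see [4, Ch. 6]). Translate its proposition letters and its accessibility relation $s$ into distinct variables outside $\Sigma$, and translate $\Diamond S$ as $s;S$. Then $\Psi$ follows globally from $\Phi$ iff $G\models(\mathbf 1;-\Phi)\cup\Psi$, because $G$ can always be satisfied by making its variables empty. ∎

In particular, Theorem 1 covers the set $\{ss\subseteq s,\ rrr\subseteq r\}$ proposed in [6].

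## 5 The Fragment with Non-regular Premises

### 5.1 The Reduction

An *additive colouring problem* consists of a set of colours $C=\{0,\dots,k-1\}$, with $k\ge1$, and sets $I\subseteq C$, $E\subseteq C^2$ and $T\subseteq C^3$. A *solution* is a map $\chi:\mathbb N\to C$ such that, for all $i,j\ge0$,

$$\chi(0)\in I,\qquad(\chi(i),\chi(i+1))\in E,\qquad(\chi(i),\chi(j),\chi(i+j))\in T.$$

**Lemma 8.** *Unsolvability of additive colouring problems is r.e.-hard.*

*Proof.* A conjunctive grammar has rules $X\to\gamma_1\&\cdots\&\gamma_p$, where each $\gamma_i$ is a word of terminals and nonterminals. Its nonterminals denote the least languages satisfying all the inclusions $\gamma_1\cap\dots\cap\gamma_p\subseteq X$. Jeż and Okhotin [14] proved that emptiness of the generated language is co-r.e.-complete even over a one-letter alphabet (see also [5, Thm. 9]).

Identify unary words with their lengths, and introduce an unknown for each subexpression. The grammar becomes a finite system of constraints on subsets of $\mathbb N$, of the forms

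$$0\in X,\qquad Y+\{1\}\subseteq X,\qquad Y+Z\subseteq X,\qquad Y\cap Z\subseteq X.$$

Its language is empty iff the system has a solution in which the start symbol $X_0$ denotes $\emptyset$.

Take as colours the sets of unknowns that omit $X_0$ and respect the constraints of the fourth form. The colour of a number is meant to list the unknowns that contain it. The constraints of the first three forms then define $I$, $E$ and $T$ respectively. Solutions of this colouring problem correspond exactly to solutions of the system with $X_0=\emptyset$. ∎

Let $(u,v)$ be very strict for $r$, and fix a colouring problem. We shall describe two infinite rays. The first is made of $u$-steps and has $r$-edges to $o$ at selected positions. The second is made of $v$-steps and starts at $o$. If position $l$ of the first ray is selected, the premises force an $r$-edge from each position $l'\le l$ to position $l-l'$ of the second ray.

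Such an edge lets a term compare two positions, whereas $T$ involves three numbers. We therefore give each number a block of $k$ positions, and select the position whose offset is the colour of that number. The third colour can then be read from the offset at which the edge arrives.

Write $R\to S$ for $(-R)\cup S$, and $\langle a_1\cdots a_n\rangle S$ for $a_1;(a_2;(\cdots(a_n;S)))$. Take new variables $s$, $p_{c,e}$ and $q_{c,e}$ for $c,e\in C$. The first index is a colour and the second is an offset. An empty union stands for $s\cap-s$. Let $\Phi$ be the intersection of the following terms, where $c,d,e$ range over $C$:

- (F1) $p_{c,e}\to\langle u\rangle p_{c,e+1}$ and $q_{c,e}\to\langle v\rangle q_{c,e+1}$, for $e<k-1$;
- (F2) $p_{c,k-1}\to\langle u\rangle\bigcup_{d:(c,d)\in E}p_{d,0}$ and $q_{c,k-1}\to\langle v\rangle\bigcup_{d}q_{d,0}$;
- (F3) $p_{c,c}\to r$;
- (F4) $p_{c,0}\to-(r;q_{d,e})$, for $(c,d,e)\notin T$.

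Let $\Psi$ be the intersection of:

- (F5) $\bigcup_{c\in I}p_{c,0}$;
- (F6) $s\cap-\bigl(s;-\bigcup_{c}q_{c,0}\bigr)$;
- (F7) $-(r;q_{d,e})$, for $d\ne e$.

Finally, put $P=(\mathbf 1;-\Phi)\cup-\Psi$. This term fails at an element iff $\Psi$ holds there and $\Phi$ holds everywhere.

### 5.2 Correctness of the Reduction

**Lemma 9.** *If $G\not\models P$, then the colouring problem has a solution.*

*Proof.* Take a countermodel in which $P$ fails at $f_0$, and put $g_0=o$. By (F6), $o$ is an $s$-successor of $f_0$, and so some $q_{c,0}$ holds at $g_0$.

Using (F5), (F1) and (F2), choose elements $f_l,g_l$ and maps $\chi,\chi':\mathbb N\to C$ such that:

- $(f_l,f_{l+1})\in m(u)$ and $(g_l,g_{l+1})\in m(v)$ for all $l$;
- $p_{\chi(i),e}$ holds at $f_{ki+e}$, and $q_{\chi'(i),e}$ holds at $g_{ki+e}$, for all $i\ge 0$ and $e\in C$;
- $\chi$ satisfies the conditions involving $I$ and $E$.

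The chosen elements need not be distinct.

Fix $i,j$, and put $e=\chi(i+j)$ and $l=kj+e$. Then $p_{e,e}$ holds at $f_{ki+l}$, so $(f_{ki+l},o)\in m(r)$ by (F3). By Lemma 1,

$$(f_{ki},g_l)\in m(u^lrv^l)\subseteq m(r).$$

Thus $r;q_{\chi'(j),\chi(i+j)}$ holds at $f_{ki}$. For $i=0$, (F7) gives $\chi'(j)=\chi(j)$. For arbitrary $i$, (F4) then gives $(\chi(i),\chi(j),\chi(i+j))\in T$. ∎

**Lemma 10.** *If the colouring problem has a solution $\chi$, then $G\not\models P$.*

*Proof.* Take distinct nodes $f_l,g_l$ for $l\ge0$, and put $o=g_0$. Join $f_l$ to $f_{l+1}$ by a path spelling $u$, and $g_l$ to $g_{l+1}$ by a path spelling $v$. These paths have new inner nodes and singleton labels. For each $i$, add an edge labelled $\{r\}$ from $f_{ki+\chi(i)}$ to $o$. The closure of this graph is a model of $G$. Interpret the new variables by $m(s)=\{(f_0,o)\}$ and

$$m(p_{c,e})=\{(f_{ki+e},o):\chi(i)=c\},\qquad m(q_{c,e})=\{(g_{ki+e},o):\chi(i)=c\}.$$

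The result is still a model of $G$. By construction, (F1)–(F3) hold everywhere, and (F5) and (F6) hold at $f_0$.

Suppose that $r;q_{d,e}$ holds at $f_{ki}$. Then, for some $j$ with $\chi(j)=d$, a path of the original graph from $f_{ki}$ to $g_{kj+e}$ spells a word of $L_r$. This path leaves the first ray through an added edge, say at $f_{ki+l}$. So it spells $u^lrv^{kj+e}$. Since $(u,v)$ is very strict, $l=kj+e$. Hence an edge was added at $f_{k(i+j)+e}$, which means that $e=\chi(i+j)$.

It follows that $(\chi(i),d,e)\in T$, so (F4) holds everywhere. For $i=0$ it follows that $d=e$, so (F7) holds at $f_0$. Therefore $P$ fails at $f_0$. ∎

Lemmas 8–10 yield the following result.

**Theorem 2.** *If some variable has a very strict pair with respect to $G$, then $\mathrm{Ent}(G)$ is r.e.-complete. Hardness holds for terms with one occurrence of $\mathbf 1$ in which every other left factor is a single variable.*

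### 5.3 The Classification

**Theorem 3 (Dichotomy).**

1. *For a fixed premise $w\subseteq r$, the problem $\mathrm{Ent}(\{w\subseteq r\})$ is ExpTime-complete if the premise is tame, and r.e.-complete otherwise. The premise is tame iff $L_r$ is regular.*
2. *For a fixed finite unambiguous set $G$, the problem $\mathrm{Ent}(G)$ is ExpTime-complete if $G$ is regular, and r.e.-complete otherwise.*

*Proof.* Combine Theorems 1 and 2 with Lemma 3 for the first claim, and with Lemma 4 for the second. ∎

For example, $rarar\subseteq r$ gives a decidable problem. Each of $rarbr\subseteq r$, $arr\subseteq r$, $rra\subseteq r$ and $arb\subseteq r$ gives an undecidable one.

**Corollary 1.** *Concept satisfiability with respect to TBoxes in $\mathcal{ALC}$ with one nominal becomes undecidable on adding either of the following:*

1. *any one fixed role inclusion axiom $w\subseteq r$ over role names that is not tame;*
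2. *value restrictions $\forall K.\neg A$, occurring only positively, where $A$ is a concept name and $K=\{a^ib^i:i\ge0\}$.*

*Proof.* For the first claim, read $p_{c,e}$ and $q_{c,e}$ as concept names, each composition $a;S$ as $\exists a.S$, and the term $r$ in (F3) as $\exists r.\{o\}$. Replace (F6) by the axiom $\{o\}\sqsubseteq\bigsqcup_c q_{c,0}$, and add the axiom $\top\sqsubseteq\Phi$. The proofs of Lemmas 9 and 10 show that $\Psi$ is satisfiable with respect to this TBox iff the colouring problem has a solution.

For the second claim, take $u=a$ and $v=b$. Use $\exists a.\exists b.\{o\}$ in (F3), and $\forall K.\neg q_{d,e}$ in (F4) and (F7). In Lemma 10, replace each added edge by a new path spelling $ab$, and omit the closure. The relevant paths now spell $a^l(ab)b^{l'}$, which belongs to $K$ iff $l=l'$. So both proofs apply again. ∎

*Remark 1.* The nominal cannot be dropped. For $arb\subseteq r$ with $a,b,r$ distinct, the language $L_r=\{a^irb^i:i\ge0\}$ is visibly pushdown. By Lemma 1, replacing $r$ with the program $L_r$ reduces reasoning in $\mathcal{ALC}$ with TBoxes and this axiom to dynamic logic with visibly pushdown programs, which is decidable [16].

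### 5.4 A Decidable Non-regular Pair of Premises

The first part of Theorem 3 does not extend to two premises. To show this we use well-quasi-orders, which have also served to generalize the Myhill–Nerode theorem [9]. Recall that a finite product of well-quasi-orders is a well-quasi-order. Recall also that a well-quasi-ordered set has a finite subset containing a lower bound for each of its elements.

The *right quotients* of $L\subseteq\Sigma^*$ are the sets $Lv^{-1}=\{u:uv\in L\}$, for $v\in\Sigma^*$.

**Lemma 11.** *Suppose that all premises of $G$ have the form $wr\subseteq r$, for the same variable $r$. Suppose also that the unions of right quotients of $L=L_r$ are well-quasi-ordered by inclusion. Then every term $P$ of the fragment with $G\not\models P$ has a finite countermodel.*

*Proof.* Take a countermodel $(U,m)$ with its element $o$. Call *targets* the set $\{o\}$ and the sets $Z_S=\{e:S\in t(e)\}$ for $S\in\mathrm{sub}(P)$. For a target $Z$, put

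$$F_Z(d)=\bigcup\{Lv^{-1}: v\in\Sigma^*\text{ and }(d,e)\in m(v)\text{ for some }e\in Z\}.$$

Write $d\preceq e$ if $t(d)=t(e)$ and $F_Z(d)\subseteq F_Z(e)$ for all targets $Z$. This is a well-quasi-order. So there are a finite set $D\subseteq U$ and a map $e\mapsto e^*$ from $U$ to $D$ with $e^*\preceq e$.

Let $W$ be the disjoint union of $\{o\}$ and $D\times\wp(V)$. Put $\pi(o)=o$, $\pi(d,J)=d$ and $t(n)=t(\pi(n))$. For $n\in W$ and $e\in U$, put

$$\ell(n,o)=\lambda(\pi(n),o),\qquad \ell\bigl(n,(e^*,J)\bigr)=J\quad\text{where }J=\lambda(\pi(n),e).$$

All other labels are empty. Every edge into $(d,J)$ has label $J$. Moreover, for every edge $(n,n')$ there is an $e\in U$ such that

$$\ell(n,n')=\lambda(\pi(n),e)\quad\text{and}\quad\pi(n')\preceq e. \tag{3}$$

The construction and (3) give (D1) and (D2). The same types occur in $W$ as in $U$, which gives (D3) and (D4).

We claim that if a path from $n$ to $n'$ spells $v\in\Sigma^*$ and $\pi(n')\in Z$, then $Lv^{-1}\subseteq F_Z(\pi(n))$. This is clear for $v=\varepsilon$. Let $v=av'$, let $n_1$ be the second node of the path, and choose $e$ for the edge $(n,n_1)$ as in (3). If $u\in Lv^{-1}$, then by induction

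$$ua\in Lv'^{-1}\subseteq F_Z(\pi(n_1))\subseteq F_Z(e).$$

Since $(\pi(n),e)\in m(a)$, we get $u\in F_Z(\pi(n))$. This proves the claim.

Consequently, if $r\in\bar\ell(n,n')$ and $\pi(n')\in Z$, then $\varepsilon\in F_Z(\pi(n))$. By Lemma 1, $\pi(n)$ then has an $r$-successor in $Z$. Taking $Z=\{o\}$ proves (S1), since $L_a=\{a\}$ for $a\ne r$.

For (S2), it remains to consider pairs with $n'=(d,J)$ and $r\in\bar\ell(n,n')\setminus\ell(n,n')$. Every word of $L$ ends in $r$, so $r\in J$. Hence $(n,n')$ is not an edge, and $\bar\ell(n,n')=\{r\}$. Suppose that $\{r\}\models B$ and $S\in t(n')$. Then $\pi(n)$ has an $r$-successor in $Z_S$, so $B;S\in t(n)$.

The finite diagram is therefore stable, and Lemma 2 applies. ∎

**Theorem 4.** *The set $G=\{arr\subseteq r,\ rr\subseteq r\}$ is not regular, but $\mathrm{Ent}(G)$ is decidable.*

*Proof.* Define the *height* of a word as the number of its $r$'s minus the number of its $a$'s. We first show that $L=L_r$ consists of the nonempty words all of whose nonempty suffixes have positive height.

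The word $r$ has this property, and both rules preserve it. Conversely, let $w$ have the property. If $w$ contains no $a$, it is derived by the rule $r\to rr$. Otherwise its last $a$ is followed by $rr$. Replacing this factor $arr$ by $r$ gives a shorter word with the property, so $w\in L$ by induction.

For $j\ge1$, let $Q_j$ be the set of words all of whose nonempty suffixes have height greater than $-j$. Then $Lv^{-1}$ equals $L$ if $v=\varepsilon$, equals $Q_j$ if $v\in L$ has height $j$, and is empty otherwise. So the right quotients form the chain

$$\emptyset\subset L\subset Q_1\subset Q_2\subset\cdots.$$

The chain is infinite, because $a^j\in Q_{j+1}\setminus Q_j$. Hence $L$ is not regular.

The unions of these quotients form a chain of order type $\omega+1$, so Lemma 11 applies. Enumerating finite countermodels shows that the complement of $\mathrm{Ent}(G)$ is r.e. Since $\mathrm{Ent}(G)$ is also r.e., it is decidable. ∎

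## 6 Conclusions and Future Work

A single composition premise can be admitted in the $(\{\mathbf 1,\cup,\cap\};\_)$-fragment exactly when it is tame. For any other premise, no choice of dual tableau rules or blocking conditions gives a sound, complete and terminating procedure. With two premises the situation changes, since transitivity can restore decidability without restoring regularity.

A classification of all finite sets of premises remains open, and by Theorem 4 it needs a criterion other than regularity. The proof of that theorem gives no complexity bound, and it would be useful to find one. We have also not classified entailment over finite models, or premises containing the converse and the identity.

## References

1. M. Baldoni, L. Giordano, A. Martelli. A tableau calculus for multimodal logics and some (un)decidability results. In: *TABLEAUX 1998*, LNCS 1397.
2. B. Bednarczyk. Exploring non-regular extensions of propositional dynamic logic with description-logics features. *Logical Methods in Computer Science* 20(2), 7:1–7:31, 2024.
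3. J. Berstel. *Transductions and Context-Free Languages*. Teubner, 1979.
4. P. Blackburn, M. de Rijke, Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
5. C. Bourgaux, A. Gnatenko, M. Thomazo. Analysing temporal reasoning in description logics using formal grammars. arXiv:2508.00575, 2025.
6. D. Cantone, M. Nicolosi Asmundo, E. Orłowska. A dual tableau-based decision procedure for a relational logic with the universal relation (extended version). arXiv, 2018.
7. N. Chomsky. A note on phrase structure grammars. *Information and Control* 2, 393–395, 1959.
8. S. Demri. The complexity of regularity in grammar logics and related modal logics. *Journal of Logic and Computation* 11(6), 933–960, 2001.
9. A. Ehrenfeucht, D. Haussler, G. Rozenberg. On regularity of context-free languages. *Theoretical Computer Science* 27, 311–332, 1983.
10. L. Fariñas del Cerro, M. Penttonen. Grammar logics. *Logique et Analyse* 121–122, 123–134, 1988.
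11. D. Harel, A. Pnueli, J. Stavi. Propositional dynamic logic of nonregular programs. *Journal of Computer and System Sciences* 26, 222–243, 1983.
12. I. Horrocks, O. Kutz, U. Sattler. The even more irresistible $\mathcal{SROIQ}$. In: *KR 2006*.
13. I. Horrocks, U. Sattler. Decidability of $\mathcal{SHIQ}$ with complex role inclusion axioms. *Artificial Intelligence* 160, 79–104, 2004.
14. A. Jeż, A. Okhotin. Conjunctive grammars over a unary alphabet: undecidability and unbounded growth. *Theory of Computing Systems* 46(1), 27–58, 2010.
15. Y. Kazakov. An extension of complex role inclusion axioms in the description logic $\mathcal{SROIQ}$. In: *IJCAR 2010*.
16. C. Löding, C. Lutz, O. Serre. Propositional dynamic logic with recursive programs. *Journal of Logic and Algebraic Programming* 73, 51–69, 2007.
17. V. R. Pratt. Models of program logics. In: *FOCS 1979*.
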